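# A short convergence proof for the regularization continuation method for linearly constrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Xiao introduced a regularization continuation method for problems with linear equality constraints. Their main theorem asserts that the projected gradient norms have lower limit zero. We give a short, self-contained proof that the whole sequence tends to zero. The proof needs no eigenvalue, determinant or matrix inverse, because the switching rule of the method makes the spectral analysis of its L-BFGS matrices unnecessary. Like the original proof, it uses the convention that a rejected step reduces the time step. The printed updating formula does not always enforce this, and an example shows that the theorem can then fail. For that formula, our proof covers every run on which the original assertion is true.

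**Keywords:** continuation method · trust-region updating strategy · regularization · global convergence

## 1 Introduction

The subject of this note is the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad Ax=b, \tag{1}
$$

with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $S_f=\{x: Ax=b\}$ and $g=\nabla f$, and let $P$ be the orthogonal projector onto the null space of $A$. A point $x\in S_f$ is stationary exactly when $Pg(x)=0$. The method Rcmtr of Luo and Xiao [1] seeks such a point. It starts with an L-BFGS preconditioner and switches to a regularized projected Hessian once its time step becomes small. Theorem 1 of [1] states that

$$
\liminf_{k\to\infty}\|Pg(x_k)\|=0 \tag{2}
$$

if, on $S_f$, the function $f$ is bounded below and has a bounded Hessian.

The proof in [1] rests on five lemmas. They give an invariance of the BFGS update, the spectrum of the L-BFGS matrix (through its trace and determinant), a model decrease in each of the two phases, and a lower bound on the time steps. An argument by contradiction follows. The related methods of [3, 4] are analyzed through the same spectral information, and [2] uses a Powell-type model estimate. The method is extended to nonlinear constraints in [5]. We know of no later simplification of the proof in [1].

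Two observations remove most of this work. First, the L-BFGS matrix is used only while the time step is at least $10^{-3}$, so it is irrelevant to the lower bound on the time steps. Second, for a small time step, the quadratic form $d^TBd$ of the preconditioner $B$ along the search direction $d$ controls the Taylor remainder directly. No estimate of $B^{-1}$ is needed.

The other ingredients are known. Bounding the step parameter and then summing the decreases is the usual trust-region scheme [6]; see [7] for time steps and [8] for regularized quasi-Newton methods. Multiplication by $A$ proves feasibility of the continuous flow in [1, Remark 2], and the angle bound $1/3$ below appears in [1, Lemma 4]. A decrease proportional to the squared gradient norm is used in [3]. Curtis, Lubberts and Robinson [9] point out that such a decrease gives a full limit directly.

Section 2 recalls the method, and Section 3 contains the entire proof. Section 4 shows why the convention on rejected steps cannot be dropped. Section 5 concludes.

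## 2 The regularization continuation method

This section restates Algorithm 1 of [1]. Norms are Euclidean or spectral. We write $g_k=g(x_k)$ and $p_k=Pg_k$. The constants are

$$
\Delta t_0=10^{-2},\quad \sigma_0=10^{-4},\quad \eta_a=\theta=10^{-6},\quad 0<\eta_m\le 1/6 .
$$

This range of $\eta_m$ contains both the value $10^{-10}$ in the algorithm of [1] and the value chosen in its analysis.

### 2.1 The trial step and the adaptive step control

The starting point $x_0$ lies in $S_f$, after a projection if necessary. Given a matrix $B_k$, the trial step $s_k$ is defined by

$$
B_kd_k=-p_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k}. \tag{3}
$$

The predicted reduction, written $m_k(0)-m_k(s_k)$ in [1], and the reduction ratio are

$$
\mathrm{Pred}_k=-\Big(1-\frac{\alpha_k}{2}\Big)g_k^Ts_k,\qquad
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{\mathrm{Pred}_k}.
$$

The step is *accepted*, and $x_{k+1}=x_k+s_k$, if

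$$
\rho_k\ge\eta_a\quad\text{and}\quad \mathrm{Pred}_k\ge\eta_m\|s_k\|\,\|p_k\|. \tag{4}
$$

Otherwise it is *rejected*, and $x_{k+1}=x_k$. The time step is updated by

$$
\Delta t_{k+1}=\begin{cases}
2\Delta t_k, & |1-\rho_k|\le 1/4,\\
\Delta t_k, & 1/4<|1-\rho_k|<3/4,\\
\Delta t_k/2, & \text{otherwise}.
\end{cases} \tag{5}
$$

The proof of [1, Theorem 1] takes for granted that repeated rejections drive the time step to zero. That is, it reads (5) with the usual convention:

> **(R)** After a rejected step, $\Delta t_{k+1}=\Delta t_k/2$.

The sequel [5, equation (29)] writes (R) into the update. Formula (5) alone guarantees it when the first test in (4) fails, but not when only the second fails. **We allow both readings:** after a rejection, the time step may be set by either (R) or (5).

### 2.2 The switching preconditioner

The *well-posed phase* consists of the indices before the first $k$ with $\Delta t_k<10^{-3}$. In this phase $B_0=I$, and $B_k=B_{k-1}$ after a rejection. After an acceptance, with $s=s_{k-1}$ and $y=p_k-p_{k-1}$,

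$$
B_k=\begin{cases}
I-\dfrac{ss^T}{s^Ts}+\dfrac{yy^T}{y^Ty}, & |s^Ty|>\theta\|s\|^2,\\[2mm]
I, & \text{otherwise}.
\end{cases} \tag{6}
$$

All remaining indices form the *ill-posed phase*. There $B_k=B_{k-1}$ if step $k-1$ was accepted with $|1-\rho_{k-1}|\le1/4$. Otherwise the matrix is rebuilt as

$$
B_k=\frac{\sigma_0}{\Delta t_k}I+H_k. \tag{7}
$$

The stored matrix $H_k$ is either its initial value $I$, or one of

$$
P\nabla^2f(x)P,\qquad
\Big[\frac{Pg(x+hPe_i)-Pg(x)}{h}\Big]_{i=1}^n\quad(h=10^{-6}), \tag{8}
$$

evaluated at the current or an earlier iterate $x$. It is re-evaluated when the rebuilding follows an accepted step, and kept otherwise. The difference matrix in (8) need not be symmetric.

Since (2) is asymptotic, we remove the iteration cap and stop only if $p_k=0$. A *run* is an infinite sequence generated by these rules. In particular, on a run each system (3) has been solved and each $p_k$ is nonzero.

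## 3 Algorithm Analysis

We use the hypotheses of [1], except that $A$ may have any rank.

**Assumption 1.** The function $f$ is twice continuously differentiable, and $\|\nabla^2f(x)\|\le M$ on $S_f$ for some $M>0$.

Set

$$
L=\max\{1,\sqrt n\,M\},\qquad \delta=\frac{\sigma_0}{2L}<10^{-3}.
$$

The first lemma records what the updating rules say about $B_k$.

**Lemma 1.** *Under Assumption 1, every run satisfies $As_k=0$ and $x_k\in S_f$. In the well-posed phase, $\|B_k\|\le2$. In the ill-posed phase, there is an index $j\le k$ such that*

$$
B_k=\frac{\sigma_0}{\Delta t_j}I+H_j,\qquad \Delta t_j\le\Delta t_k,\qquad\|H_j\|\le L. \tag{9}
$$

**Proof.** In the ill-posed phase, the matrix is kept only when the time step has just doubled. It is therefore rebuilt at the first index of that phase. Taking for $j$ the latest index of rebuilding gives the first two claims of (9).

Suppose that $As_i=0$ for all $i<k$. Since $AP=0$, formulas (6)–(8) give $AB_k=cA$ for some $c>0$. Then $cAd_k=-Ap_k=0$. By induction, $As_k=0$ and $x_k\in S_f$ for all $k$.

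The matrix (6) is $I$ or a sum of two orthogonal projectors, so its norm is at most $2$. Each column of either matrix in (8) has norm at most $M$, because the segment from $x$ to $x+hPe_i$ lies in $S_f$. Hence $\|H_j\|\le L$. ∎

The second lemma bounds the time steps from below. Only the ill-posed phase enters its proof.

**Lemma 2.** *Under Assumption 1, every run satisfies $\Delta t_k\ge\delta/2$ for all $k$.*

**Proof.** We have $\Delta t_0>\delta$, and one iteration at most halves the time step. It thus suffices to show that the time step doubles whenever $\Delta t_k\le\delta$.

Such an index belongs to the ill-posed phase, since $\delta<10^{-3}$. By (9), $B_k=\sigma I+H$ with $\sigma\ge2L$ and $\|H\|\le L$. Put $q=-g_k^Ts_k$. From $Ps_k=s_k$ and (3),

$$
q=\alpha_k\,d_k^TB_kd_k\ge\alpha_k(\sigma-L)\|d_k\|^2,\qquad \|p_k\|\le(\sigma+L)\|d_k\|.
$$

As $\sigma-L\ge(\sigma+L)/3$ and $\sigma-L\ge M$, it follows that

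$$
q\ge\tfrac13\|s_k\|\,\|p_k\|>0,\qquad \alpha_kq\ge M\|s_k\|^2 .
$$

The first inequality gives $\mathrm{Pred}_k=(1-\alpha_k/2)q\ge\frac16\|s_k\|\,\|p_k\|$. The second, with Taylor's theorem on $S_f$, gives

$$
|f(x_k)-f(x_k+s_k)-q|\le\tfrac12M\|s_k\|^2\le\tfrac12\alpha_kq .
$$

Therefore

$$
1\le\rho_k\le\frac{1+\alpha_k/2}{1-\alpha_k/2}\le1+\Delta t_k<\frac54 .
$$

Both tests in (4) hold, and (5) doubles the time step. ∎

The acceptance test now supplies the decrease of $f$ in both phases at once.

**Theorem 1.** *Let Assumption 1 hold, and let $f\ge f_{\rm low}$ on $S_f$. For any run, the set $\mathcal K$ of accepted indices satisfies*

$$
\sum_{k\in\mathcal K}\|Pg_k\|^2\le\frac{30L^2}{\eta_a\eta_m\sigma_0}\,\big(f(x_0)-f_{\rm low}\big). \tag{10}
$$

*Under convention (R), every run satisfies*

$$
\lim_{k\to\infty}\|Pg_k\|=0. \tag{11}
$$

*Without (R), the limit (11) holds on every run for which $\mathcal K$ is infinite.*

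**Proof.** By Lemma 2, $\alpha_k\ge\delta/3$ and $\sigma_0/\Delta t_j\le4L$ for all $k$ and $j$. Lemma 1 then gives $\|B_k\|\le5L$ in both phases. Hence (3) yields

$$
\|s_k\|\ge\frac{\alpha_k}{\|B_k\|}\|p_k\|\ge\frac{\sigma_0}{30L^2}\|p_k\| .
$$

For $k\in\mathcal K$, the tests (4) imply

$$
f(x_k)-f(x_{k+1})\ge\eta_a\eta_m\|s_k\|\,\|p_k\|\ge\frac{\eta_a\eta_m\sigma_0}{30L^2}\|p_k\|^2 .
$$

A rejected step does not move the iterate, so summation gives (10).

If $\mathcal K$ is infinite, then $p_k\to0$ along $\mathcal K$. At a rejected index, $p_k$ equals the projected gradient at the next accepted index. This proves (11). Finally, under (R) the set $\mathcal K$ is infinite, since otherwise $\Delta t_k\to0$, contrary to Lemma 2. ∎

**Remark 1.** If $\mathcal K$ is finite, then $p_k$ is eventually a nonzero constant and (2) is false. So under either reading of the algorithm, Theorem 1 proves the stronger statement (11) on every run on which (2) is true.

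## 4 An example concerning rejected steps

This section is not part of the proof. It shows that if (5) is applied literally after rejections, a run can have finitely many accepted steps. Consequently, no proof can establish (2) for all runs under that reading.

Take $n=2$, $A=(0\;\;1)$, $b=0$, $x_0=0$ and $f(u,v)=\varphi(u)$. All iterates and steps lie on the first axis, and we identify them with scalars. Put

$$
a=\frac{1}{1.16\cdot1601}\approx5.4\times10^{-4},\qquad\beta=10^{-5}.
$$

Choose a smooth $\varphi$, supported in $[-10^{-3},10^{-3}]$, such that

$$
\varphi(u)=-u+\frac{u^2}{2},\qquad \varphi(a+u)=-\frac a2+\beta u-\frac{u^2}{2}\qquad\text{for }|u|\le10^{-4}.
$$

This is possible because the two intervals are disjoint and lie in $(-10^{-3},10^{-3})$. The function $f$ satisfies the hypotheses of Theorem 1.

*Iterations $0$ to $3$.* Here $d_k=1$, and the trial points are $1/101$, $1/201$, $1/401$ and $1/801$. At each of them $\varphi=0=\varphi(0)$, so $\rho_k=0$. All four steps are rejected, and $\Delta t_4=1/1600$.

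*Iteration $4$.* The ill-posed phase begins, with $B_4=1.16I$ and $s_4=a$. We have $\mathrm{Pred}_4=(1-\alpha_4/2)a$ and $\rho_4=1/(2-\alpha_4)\in(0.5,0.51)$. The step is accepted, so $x_5=a$ and $\Delta t_5=1/1600$. Either formula in (8) gives $H_5=\operatorname{diag}(-1,0)$.

*Iterations $k\ge5$.* Suppose that $x_k=a$ and $B_k=\sigma I+H_5$ with $\sigma=\sigma_0/\Delta t_k\le0.16$, as is the case for $k=5$. Then

$$
s_k=\frac{\alpha_k\beta}{1-\sigma}\in(0,10^{-4}),\qquad \mathrm{Pred}_k=-\Big(1-\frac{\alpha_k}{2}\Big)\beta s_k<0,
$$

so the step is rejected. The actual reduction is $-\beta s_k+s_k^2/2$, which gives

$$
0<1-\rho_k=\frac{\alpha_k\sigma}{(2-\alpha_k)(1-\sigma)}\le\frac{0.16}{0.84}<\frac14 .
$$

Formula (5) doubles the time step, and the supposition holds again at $k+1$. Thus $\|Pg_k\|=10^{-5}$ for all $k\ge5$, however small $\eta_m>0$ is.

**Remark 2.** The analysis in [1] takes $\eta_m=\min\{\theta^2/(8M^2),1/6\}$, which is at most $\theta/(2M)$. With this choice, (5) already implies (R) in the well-posed phase. To see this, write the nontrivial matrix (6) as $I+E$, and let

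$$
\cos\psi=\frac{|s^Ty|}{\|s\|\,\|y\|}>\frac{\theta}{M},\qquad 0\le\psi<\frac{\pi}{2}.
$$

The symmetric matrix $E$ has rank at most two, trace zero and $\operatorname{tr}E^2=2\sin^2\psi$. So $\|E\|=\sin\psi$, and the angle between $d_k$ and $d_k+Ed_k=-p_k$ is at most $\psi$. Hence $\mathrm{Pred}_k\ge\frac{\theta}{2M}\|s_k\|\,\|p_k\|$, and the second test in (4) holds. It also holds when $B_k=I$. A rejection therefore means $\rho_k<\eta_a$, and (5) halves the time step.

## 5 Conclusions

The convergence of Rcmtr follows from one Taylor estimate at small time steps and one telescoping sum. Of the L-BFGS matrices, the proof uses only that they preserve feasibility and have norm at most two. It covers the reused matrices and the nonsymmetric difference Hessians of the implementation, and it improves the lower limit in [1] to a limit. The example shows that an implementation should reduce the time step after every rejection, as is done in [5].
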